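# The Exact Worst-Case Complexity of the Modified Liu-Storey Projection Algorithm for Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many iterations the modified Liu-Storey projection algorithm of Hu and Wei needs, in the worst case, to find a point with residual at most $\epsilon$. The map is monotone and $L$-Lipschitz, the starting point lies within distance $R$ of a solution, and $L$, $R$ and the parameters of the algorithm are fixed. The answer depends on the initial trial step $s$. If $sL\le1$, the order is $\epsilon^{-2}$. If $sL>1$, the order is exactly $\epsilon^{-3}$ for affine maps and exactly $\epsilon^{-4}$ for general maps. The last two orders are attained in $\mathbb R^4$ by smooth maps depending on $\epsilon$. The $\epsilon^{-4}$ lower bound also holds for the negative residual, Liu-Storey, Polak-Ribière-Polyak (PRP) and three-term PRP directions with the same line search.

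**Mathematics Subject Classification:** 65K05, 65H10, 90C60

**Keywords:** monotone equations; conjugate gradient projection method; line search; worst-case complexity

## 1 Introduction

We study the system
$$g(x)=0,\quad x\in\mathbb R^n,\tag{1}$$
where $g$ is Lipschitz continuous and monotone. Following Solodov and Svaiter [7], a derivative-free projection method finds a trial point $z_k=x_k+\alpha_kd_k$ and projects $x_k$ onto the hyperplane through $z_k$ with normal $g(z_k)$. Zhang and Zhou [11] accept the trial point when
$$-g(z_k)^Td_k\ge\sigma\alpha_k\|d_k\|^2,\tag{2}$$
while Li and Li [4] use the test
$$-g(z_k)^Td_k\ge\sigma\alpha_k\|g(z_k)\|\,\|d_k\|^2.\tag{3}$$
Hu and Wei [2] combined (3) with a modified Liu-Storey (MLS) direction and proved that $\liminf\|g(x_k)\|=0$. Yin et al. [8] truncate the factor $\|g(z_k)\|$, and Ou and Li [6] give a unified convergence analysis of several such tests. Recently, Kimiaei, Shabani and Breuß [3] proved an $O(\epsilon^{-2})$ bound for safeguarded conjugate gradient directions under (2). Yoon et al. [9] obtained the same order for $d_k=-g(x_k)$ under a condition that controls $\|g(z_k)-g(x_k)\|$.

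Hu and Wei relate their direction to the classical one of Liu and Storey [5] through the exact line search. However, an exact step has $g(z_k)^Td_k=0$, and then the projection does not move $x_k$ at all. The test (3) admits nearly exact steps, and accordingly Lemma 2.3 of [2] guarantees a decrease of only $\sigma^2\|x_k-z_k\|^4$ in the squared distance to a solution. Is this fourth power an artifact of the proof, or can the algorithm make nearly exact steps for its whole run?

We show that the fourth power is real. As soon as the initial trial step exceeds $1/L$, the algorithm can need order $\epsilon^{-4}$ iterations, the square of the known bound under (2). On affine maps the exact order is $\epsilon^{-3}$. So affine maps are not the worst case here, although they are for the extragradient method [1] and for optimal anchored methods [10]. If the initial trial step is at most $1/L$, the order is $\epsilon^{-2}$.

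The $O(\epsilon^{-4})$ upper bound follows easily from the estimate in [2], and the $\epsilon^{-2}$ results adapt arguments of [1, 9]. The main contributions are the $\epsilon^{-4}$ lower bound and both halves of the $\epsilon^{-3}$ result. We know of no earlier lower bound above $\epsilon^{-2}$ for this algorithm.

Section 2 recalls the algorithm and proves the upper bounds. Section 3 gives three problems that attain them and states the complete result as Theorem 3.5. Section 4 concludes.

## 2 Algorithm

Write $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. The MLS direction of [2] is $d_k=-g_k+w_k$, where $w_0=w_1=0$ and, for $k\ge1$,
$$w_{k+1}=\frac{(g_{k+1}^Ty_k)d_k-(d_k^Tg_{k+1})y_k}{D_k},\qquad D_k=\max\{\gamma\|d_k\|\|y_k\|,\ d_k^Ty_k,\ -d_k^Tg_k\}.\tag{4}$$
Our proofs also apply if (4) is used for $k=0$.

**Algorithm 2.1** ([2]).

**Step 0:** Take $x_0\in\mathbb R^n$, $\rho,\epsilon\in(0,1)$ and $\gamma,\sigma,s>0$. Set $k=0$.

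**Step 1:** If $\|g_k\|\le\epsilon$, stop. If not, form the direction $d_k$.

**Step 2:** Let $\alpha_k$ be the largest of $s,s\rho,s\rho^2,\dots$ for which $z_k=x_k+\alpha_kd_k$ satisfies (3).

**Step 3:** If $\|g(z_k)\|\le\epsilon$, stop. If not, set
$$x_{k+1}=x_k-\frac{g(z_k)^T(x_k-z_k)}{\|g(z_k)\|^2}\,g(z_k),\tag{5}$$
increase $k$ by one and return to Step 1.

Let $N$ be the value of $k$ at which the algorithm stops. Thus $\|g_k\|>\epsilon$ and $\|g(z_k)\|>\epsilon$ for all $k<N$.

**Assumption A** (i) The map $g$ is monotone and $L$-Lipschitz on $\mathbb R^n$.

(ii) There is a solution $x^*$ of (1) with $\|x_0-x^*\|\le R$.

The letters $c$ and $C$ denote positive constants that depend only on $L,R,\rho,\gamma,\sigma,s$. In particular they do not depend on $\epsilon$, $n$ or $g$.

The substitution $\tilde x=\sigma x$, $\tilde g(\tilde x)=\sigma s\,g(\tilde x/\sigma)$, $\tilde d_k=\sigma sd_k$, $\tilde\alpha_k=\alpha_k/s$ turns a run of the algorithm into a run with $s=\sigma=1$. It replaces $L,R,\epsilon$ by $sL,\sigma R,\sigma s\epsilon$. **In all lemmas, problems and proofs we therefore take $s=\sigma=1$.** The condition $sL\le1$ then reads $L\le1$.

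Put
$$v_k=g(z_k),\qquad \phi_k=v_k^T(x_k-z_k),\qquad \lambda_k=\frac{\phi_k}{\|v_k\|^2},\qquad \Delta_k=\lambda_k\|v_k\|=\frac{\phi_k}{\|v_k\|},\tag{6}$$
with $\Delta_{-1}=0$ and $y_{-1}=0$. Then $x_{k+1}=x_k-\lambda_kv_k$, and the test (3) becomes
$$\phi_k\ge\|v_k\|\,\|x_k-z_k\|^2.\tag{7}$$

The first lemma adds one estimate to Lemma 2.1 of [2]: the direction is close to $-g_k$ whenever the residual has changed little.

**Lemma 2.1.** *With $K=1+2/\gamma$, we have*
$$g_k^Tw_k=0,\qquad \|g_k\|\le\|d_k\|\le K\|g_k\|,\qquad \|w_k\|\le K\|y_{k-1}\|.\tag{8}$$

**Proof.** The numerator in (4) is $(d_ky_k^T-y_kd_k^T)g_{k+1}$. The matrix is skew-symmetric and has norm at most $\|d_k\|\|y_k\|$. Hence $g_{k+1}^Tw_{k+1}=0$ and $\|w_{k+1}\|\le\|g_{k+1}\|/\gamma$. It follows that $\|g_k\|\le\|d_k\|\le(1+1/\gamma)\|g_k\|$ and $D_k\ge-d_k^Tg_k=\|g_k\|^2$ for all $k$. Therefore
$$\|w_{k+1}\|\le(\|g_k\|+\|y_k\|)\frac{\|d_k\|\|y_k\|}{D_k}\le\Big(1+\frac1\gamma\Big)\|y_k\|+\frac1\gamma\|y_k\|.\qquad\square$$

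The next lemma collects the standard estimates for the projection step (compare [2, 7]).

**Lemma 2.2.** *Let Assumption A hold. There is a constant $\underline\alpha>0$ such that every line search ends with $\underline\alpha\le\alpha_k\le1$. For $k<N$, the number $h_k=v_k^T(z_k-x^*)$ is nonnegative, and*
$$\|x_{k+1}-x^*\|^2=\|x_k-x^*\|^2-\Delta_k^2-2\lambda_kh_k,\tag{9}$$
$$\Delta_k\ge\underline\alpha^2\epsilon^2,\qquad \phi_k\ge\underline\alpha^2\epsilon^3,\tag{10}$$
$$\|y_k\|\le L\Delta_k,\qquad \|w_k\|\le KL\Delta_{k-1},\qquad \|v_k\|\le(1+KL)\|g_k\|.\tag{11}$$
*In particular $N$ is finite, $\|x_k-x^*\|\le R$ for $k\le N$, and*
$$\sum_{k<N}(\Delta_k^2+2\lambda_kh_k)\le R^2.\tag{12}$$

**Proof.** Monotonicity gives $h_k\ge0$. Expanding $\|x_k-x^*-\lambda_kv_k\|^2$ and using $\lambda_k\phi_k=\Delta_k^2$ gives (9). So $\|x_k-x^*\|\le R$ and $\|g_k\|\le LR$ at every iterate.

For $0<\alpha\le1$ and $z=x_k+\alpha d_k$, (8) gives
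$$\|g(z)\|\le(1+KL)\|g_k\|,\qquad -g(z)^Td_k\ge(1-\alpha LK^2)\|g_k\|^2.$$
Thus $\alpha$ is accepted whenever $\alpha K^2L(1+(1+KL)R)\le1$, which provides $\underline\alpha$.

By (7), $\Delta_k\ge\alpha_k^2\|d_k\|^2\ge\underline\alpha^2\epsilon^2$. Also $\phi_k=\Delta_k\|v_k\|$, so (10) holds. The bounds (11) follow from (8) and the Lipschitz condition. Summing (9) gives (12), and then (10) shows that $N$ is finite. □

We now turn to affine maps. After a translation, $x^*=0$ and $g(x)=Ax$. Put $H=(A+A^T)/2$ and $Q(x)=x^THx$. Then $0\preceq H\preceq LI$, $h_k=Q(z_k)$ and
$$\phi_k/\alpha_k=\|g_k\|^2-\alpha_kQ(d_k).\tag{13}$$
The following lemma shows that the steplength can increase only after substantial progress.

**Lemma 2.3.** *Let Assumption A hold and let $g$ be affine. If $1\le k<N$ and $\alpha_k>\alpha_{k-1}$, then $\|g_k\|\le C(\Delta_{k-1}+\Delta_{k-2})$.*

**Proof.** Put $E=\Delta_{k-1}+\Delta_{k-2}$ and $G=\max\{\|g_{k-1}\|,\|g_k\|\}$. By (11),
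$$\|d_k-d_{k-1}\|\le\|y_{k-1}\|+\|w_k\|+\|w_{k-1}\|\le CE.$$
Hence $|Q(d_k)-Q(d_{k-1})|\le CGE$. Also $\phi_{k-1}/\alpha_{k-1}\le CGE$.

Since $\phi_k>0$ and $\alpha_{k-1}\le\rho\alpha_k$, (13) gives $\alpha_{k-1}Q(d_k)\le\rho G^2$. Now (13) at the index $k-1$ gives $\|g_{k-1}\|^2\le\rho G^2+CGE$. On the other hand, $G\le\|g_{k-1}\|+LE$, so $G^2\le\|g_{k-1}\|^2+2LGE$. Therefore $(1-\rho)G\le CE$. □

Inequality (12) bounds $\sum\lambda_k\phi_k$. For affine maps the factor $\lambda_k$ can be removed.

**Lemma 2.4.** *Let Assumption A hold and let $g$ be affine. Then $\sum_{k<N}\phi_k\le C$.*

**Proof.** Fix $k<N$ and omit this index where no confusion arises. We have $\alpha g=x-z+\alpha w$ and $A^T=2H-A$, so
$$\alpha A^Tg=2H(x-z)-g+v+\alpha A^Tw.$$
Moreover $g^Tv=\phi/\alpha+w^Tv$. Taking the inner product with $v$ gives
$$\alpha g^TAv=2x^THv-2z^THv+\|v\|^2-\phi/\alpha-w^Tv+\alpha w^TAv.$$
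Define
$$T_k=\alpha_k\big(\|g_k\|^2-\|g_{k+1}\|^2\big)+2\big(Q(x_{k+1})-Q(x_k)\big).$$
Substitute $x_{k+1}=x-\lambda v$ and $g_{k+1}=g-\lambda Av$. The terms containing $x^THv$ cancel, and we obtain
$$T_k=2\phi-4\lambda z^THv-\frac{2\Delta^2}{\alpha}-2\lambda w^T(v-\alpha Av)-\alpha\lambda^2\|Av\|^2+2\lambda^2Q(v).$$
Since $\|Hz\|^2\le LQ(z)$, we have $4\lambda z^THv\le\lambda\|v\|^2+4\lambda\|Hz\|^2\le\phi+4L\lambda h$. With (11), this yields
$$\phi_k\le T_k+4L\lambda_kh_k+C(\Delta_k^2+\Delta_{k-1}^2).\tag{14}$$
Summation by parts gives, for $N\ge1$,
$$\sum_{k<N}T_k\le\|g_0\|^2+2Q(x_N)+\sum_{k=1}^{N-1}(\alpha_k-\alpha_{k-1})\|g_k\|^2.$$
The first two terms are at most $L^2R^2+2LR^2$. By Lemma 2.3 and (12), the positive terms of the last sum add up to at most $C$. Summing (14) and using (12) again completes the proof. □

**Theorem 2.5.** *Let Assumption A hold. Then*

(i) $N\le C\epsilon^{-4}$;

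(ii) $N\le C\epsilon^{-3}$ *if $g$ is affine;*

(iii) $N\le C\epsilon^{-2}$ *if $sL\le1$.*

**Proof.** Part (i) follows from (10) and (12). Part (ii) follows from (10) and Lemma 2.4.

For (iii) we extend the argument of [9, Lemma 3.2], which treats $w_k=0$. Since $\alpha_kL\le1$, we have $\|v_k-g_k\|^2\le\|d_k\|^2=\|g_k\|^2+\|w_k\|^2$. Hence
$$\|v_k\|^2\le2v_k^Tg_k+\|w_k\|^2\le2\|v_k\|\Delta_k/\alpha_k+2\|v_k\|\|w_k\|+\|w_k\|^2.$$
It follows that $\|v_k\|\le2\Delta_k/\alpha_k+3\|w_k\|$, this being trivial when $\|v_k\|\le\|w_k\|$. So $\epsilon\le C(\Delta_k+\Delta_{k-1})$ for all $k<N$. Square this, sum over $k$, and use (12). □

## 3 Worst-Case Problems

We now give three test problems, whose iteration counts are established by proof. We identify $\mathbb R^2$ with $\mathbb C$, with inner product $\langle p,p'\rangle=\operatorname{Re}(\bar pp')$. Points of $\mathbb R^4$ are written $x=(p,q)$, and superscripts $p$ and $q$ denote the two components of other vectors. Throughout, $\epsilon$ is sufficiently small. All $O(\cdot)$ and $o(\cdot)$ terms refer to $\epsilon\to0$ and are uniform in $k$.

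**Problem 1.** This is the slow rotation used for extragradient lower bounds in [1]:
$$g(p)=i\nu p,\qquad \nu=3\epsilon/R.$$
Initial guess: $x_0=R$.

**Problem 2** ($L>1$). Fix $a>1$ with $2a^2-a<L^2$, and put $J=a(a-1)(2a-1)(6a-1)$. Let $M\ge4/R$ be a large constant, chosen in the proof of Theorem 3.3. Put
$$\delta=M\epsilon,\qquad b=\sqrt{a^2-a+\delta},\qquad \Lambda=a+ib,\qquad \nu=4\epsilon/R,\qquad t_*=4a\delta/J,$$
$$g(p,q)=(\Lambda p,\ i\nu q).$$
Initial guess: $x_0=(p_0,R/2)$, where $p_0>0$ satisfies $(a-1)|\Lambda p_0|^2=4(1-t_*)\epsilon^2$.

**Problem 3** ($L>1$). Let $K\ge1$; for the MLS direction take $K=1+2/\gamma$. Put $\kappa=1/(128K)$ and $r_*=1+\kappa$, and fix $\ell$ with $1<\ell<\min\{L,3/2\}$. Choose $C^\infty$ functions $f$ and $\psi$ on $[0,\infty)$ such that

- $f=0$ on $[0,1]$, $0<f'\le\ell$ on $(1,\infty)$, and $f(r_*)>\kappa$, which is possible because $\ell>1$;
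- $\psi=1$ on $[0,1+\kappa/2]$, $\psi(r)=r-r_*$ near $r_*$, and $\psi$ is constant on $[2,\infty)$.

For a constant $\omega\in(0,1/2]$ supplied by Lemma 3.1, put
$$\Phi(r)=\frac{f(r)}r+i\omega\psi(r),\qquad F(p)=\Phi(|p|)\,p,$$
with $\Phi(0)=i\omega$. Finally, put
$$\tau=\frac{\epsilon}{\kappa\omega},\qquad \delta=4\tau,\qquad \nu=\frac{\delta^{3/2}}{2R},\qquad g(p,q)=\big(\tau F(p/\tau),\ i\nu q\big).$$
Initial guess: $x_0=(\tau r_*,R/2)$.

**Lemma 3.1.** *If $\omega$ is small enough, independently of $\epsilon$, then Problems 1-3 satisfy Assumption A. Each map is $C^\infty$ and has the origin as its only zero.*

**Proof.** Problem 1 is clear. In Problem 2, $\operatorname{Re}\Lambda>0$, $|\Lambda|^2=2a^2-a+\delta\le L^2$ and $p_0=O(\epsilon)$.

In Problem 3, $F(p)=i\omega p$ for $|p|\le1$, so $F$ is smooth. Since $f>0$ on $(1,\infty)$, its only zero is the origin. In the orthonormal polar frame, its Jacobian is
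$$\begin{pmatrix}f'&-\omega\psi\\ \omega(\psi+r\psi')&f/r\end{pmatrix}.$$
The diagonal entries lie in $[0,\ell]$, and $\psi$ and $r\psi'$ are bounded. So the norm is at most $L$ for small $\omega$.

The symmetric part is positive semidefinite if $\omega^2r^2(\psi')^2\le4ff'/r$. This holds for small $\omega$, because $\psi'$ is supported in $[1+\kappa/2,2]$, where $ff'$ has a positive minimum. Thus $F$ is monotone and $L$-Lipschitz, and so is $g$. The bound $\|x_0\|\le R$ holds for small $\epsilon$. □

**Theorem 3.2.** *On Problem 1, Algorithm 2.1 has $N\ge c\epsilon^{-2}$.*

**Proof.** Here $h_k=0$, and $\phi_k=\alpha_k\|g_k\|^2$ by (13). Also $\|v_k\|\ge(1-K\nu)\|g_k\|\ge\|g_k\|/2$. Hence $\Delta_k\le2\nu\|x_k\|$, and (9) gives $\|x_{k+1}\|^2\ge(1-4\nu^2)\|x_k\|^2$. For $k\le1/(8\nu^2)$ we get $\|x_k\|^2\ge R^2/2$, so $\|g_k\|>2\epsilon$ and $\|v_k\|>\epsilon$. □

In Problem 2 the trial step overshoots in the $p$-plane and undershoots in the $q$-plane. The two contributions to $\phi_k$ nearly cancel. We show that the iteration preserves this balance, even with the conjugate gradient term present.

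**Theorem 3.3.** *If $sL>1$ and $M$ is large enough, then on Problem 2 Algorithm 2.1 has $N\ge c\epsilon^{-3}$.*

**Proof.** Write $g_k=(P_k,S_k)$, and put
$$m_k=|S_k|,\qquad t_k=1-\frac{(a-1)|P_k|^2}{m_k^2},\qquad \mu=\Lambda(1-\Lambda)=\delta-ib(2a-1).$$
Then $m_0=2\epsilon$, $t_0=t_*$ and $\nu\le\delta$. Direct calculation gives
$$|1-\Lambda|^2=(a-1)(2a-1)+\delta,\qquad |\mu|^2+2\operatorname{Re}(\Lambda^2\mu)=J+O(\delta).\tag{15}$$
We prove by induction, for $k\le c\delta^{-3}$, that
$$\tfrac12t_*\le t_k\le2t_*,\qquad \epsilon<m_k\le2\epsilon,\qquad \|w_k\|\le\delta^{3/4}m_k,\qquad |w_k^q|\le\delta^{3/2}m_k.\tag{16}$$
This holds for $k=0$. Suppose that it holds up to the index $k$. Then $|P_k|$ and $\|g_k\|$ are of exact order $m_k$.

*The line search.* For the trial step $\alpha=1$ we have
$$v_k^p=(1-\Lambda)P_k+\Lambda w_k^p,\qquad v_k^q=(1-i\nu)S_k+i\nu w_k^q.$$
By (15) and (16), $\|v_k\|^2=(2a+O(\delta^{3/4}))m_k^2$. By (8), $\langle P_k,w_k^p\rangle=-\langle S_k,w_k^q\rangle=O(\delta^{3/2})m_k^2$. Hence (13) gives
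$$\phi_k=\|g_k\|^2-a|P_k-w_k^p|^2=\big(t_k+O(\delta^{3/2})\big)m_k^2\ge\frac{aM}{J}\,\epsilon\,m_k^2.$$
On the other hand, $\|v_k\|\|d_k\|^2\le C_a\epsilon\,m_k^2$ for small $\epsilon$, where $C_a$ depends only on $a$. Fix $M\ge4/R$ with $aM/J\ge C_a$. Then (7) holds, so $\alpha_k=1$ and
$$\lambda_k=\frac{t_k}{2a}+O(\delta^{3/2}).\tag{17}$$
Both $\|g_k\|$ and $\|v_k\|$ are at least $m_k>\epsilon$, so the algorithm does not stop.

*The new residual.* From $g_{k+1}=g_k-\lambda_kAv_k$ we get
$$P_{k+1}=P_k-\lambda_k(\mu P_k+\Lambda^2w_k^p),\qquad S_{k+1}=(1-\lambda_k\nu^2-i\lambda_k\nu)S_k+\lambda_k\nu^2w_k^q.\tag{18}$$
Therefore
$$m_{k+1}^2/m_k^2=1-(2+o(1))\lambda_k\nu^2\in[1-C\delta^3,\,1].\tag{19}$$
This keeps $m_{k+1}$ in $(\epsilon,2\epsilon]$ as long as $k+1\le c\delta^{-3}$. It also follows from (18) that
$$y_k=(-\lambda_k\mu P_k,\,0)+O(\delta^{7/4})m_k.$$
Since $\operatorname{Re}\mu=\delta$, we obtain $|P_{k+1}|^2=(1+O(\delta^{7/4}))|P_k|^2$. With (19), this gives
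$$t_{k+1}-t_k=O(\delta^{7/4}).\tag{20}$$

*The new direction.* We have $\|y_k\|=O(\delta)m_k$. Using $\operatorname{Re}\mu=\delta$ again, each of $g_k^Ty_k$, $g_{k+1}^Ty_k$ and $d_k^Ty_k$ is $O(\delta^{7/4})m_k^2$. Hence $D_k=\|g_k\|^2$. Since $d_k^Tg_{k+1}=-\|g_k\|^2+d_k^Ty_k$, formula (4) gives, for $k\ge1$,
$$w_{k+1}=y_k+\frac{(g_{k+1}^Ty_k)d_k-(d_k^Ty_k)y_k}{\|g_k\|^2}=(-\lambda_k\mu P_k,\,0)+O(\delta^{7/4})m_k.\tag{21}$$
So the last two inequalities in (16) hold at $k+1$. For $k=0$ they hold because $w_1=0$.

*The balance.* Suppose first that $\frac34t_*\le t_k\le\frac32t_*$. By (20), this is the case for $k\le1$. Then (20) puts $t_{k+1}$ in $[\frac12t_*,2t_*]$.

Otherwise $k\ge2$. By (17) and (20), $\lambda_{k-1}=\lambda_k+O(\delta^{3/2})$. Also $P_{k-1}=P_k+O(\delta)m_k$. So (21), at the index $k-1$, gives $w_k^p=-\lambda_k\mu P_k+O(\delta^{3/2})m_k$. Substituting this in (18), we find
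$$P_{k+1}=(1-\lambda_k\mu+\lambda_k^2\Lambda^2\mu)P_k+O(\delta^{5/2})m_k.$$
By (15),
$$|P_{k+1}|^2/|P_k|^2=1-2\lambda_k\delta+J\lambda_k^2+O(\delta^{5/2}).$$
Together with (17) and (19), this yields
$$t_{k+1}-t_k=\frac{J}{4a^2}\,t_k(t_*-t_k)+O(\delta^{5/2}).$$
In the present case the main term has exact order $\delta^2$. So $t_k$ moves towards $t_*$, by an amount $o(t_*)$, and again $t_{k+1}\in[\frac12t_*,2t_*]$.

This completes the induction, and $N\ge c\delta^{-3}$. □

In Problem 3 the component $p_k$ travels around a circle of radius of order $\epsilon$. There $g(x_k)$ is almost radial and $g(z_k)$ is almost tangential, so every step is nearly exact. The slow rotation in $q$ keeps the circle from shrinking.

The proof uses only the following property of the directions $d_k=-g_k+w_k$:
$$w_0=0,\quad\text{and}\quad \|w_{k+1}\|\le K\|y_k\|\ \text{ whenever }\ \max\{\|w_k\|,\|y_k\|\}\le\tfrac12\|g_k\|.\tag{22}$$
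The MLS direction satisfies (22) by Lemma 2.1, and so does $d_k=-g_k$.

Under the premise of (22), we have $\|d_k\|,\|g_{k+1}\|\le\frac32\|g_k\|$ and $-d_k^Tg_k\ge\frac12\|g_k\|^2$. Hence (22) also holds, with $K=9/2$, for the Liu-Storey, PRP and three-term PRP [12] directions. These are given, respectively, by
$$w_{k+1}=\frac{g_{k+1}^Ty_k}{-d_k^Tg_k}d_k,\qquad w_{k+1}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2}d_k,\qquad w_{k+1}=\frac{(g_{k+1}^Ty_k)d_k-(d_k^Tg_{k+1})y_k}{\|g_k\|^2}.$$

**Theorem 3.4.** *Let $sL>1$, and run Algorithm 2.1 on Problem 3 with any directions that satisfy (22). Then the first $c\epsilon^{-4}$ iterations accept the initial trial step and do not stop. Here $c$ depends on $K$ in place of $\gamma$.*

**Proof.** Divide all points, residuals and directions by $\tau$. The map becomes $(F(p),i\nu q)$, the tolerance becomes $\kappa\omega$, and (22) is unchanged. The test (7) becomes
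$$\phi_k\ge\tau\|v_k\|\,\|x_k-z_k\|^2.\tag{23}$$
Now $p_0=r_*$, $q_0=2R/\delta$ and $\nu q_0=\sqrt\delta$.

Put $\zeta=r_*-f(r_*)$. Since $\kappa<f(r_*)\le\frac32\kappa$, we have $\frac12<\zeta<1$. Define $r_k$, $\xi_k$ and $\theta_k$ by
$$r_k=|p_k|=r_*+\frac{\delta\,\xi_k}{\omega^2r_*^2},\qquad \theta_k=\frac{|q_k|^2}{|q_0|^2}=\frac{\nu^2|q_k|^2}{\delta}.$$
We prove by induction, for $k\le c\delta^{-4}$, that
$$0\le\xi_k\le2,\qquad \tfrac12\le\theta_k\le1,\qquad \|w_k\|\le\frac{\delta}{8\omega r_*}.\tag{24}$$
This holds for $k=0$. Suppose that it holds up to the index $k$.

*The line search.* For the trial step $\alpha=1$ we have $z_k^p=p_k-F(p_k)+w_k^p$. Since $\psi(r_k)=r_k-r_*=O(\delta)$, it follows that $|z_k^p|=\zeta+O(\delta)<1$. Therefore
$$v_k^p=i\omega z_k^p,\qquad v_k^q=i\nu z_k^q=O(\sqrt\delta),\qquad \|v_k\|=\omega\zeta+o(1).$$
Write $\phi_k=\phi_k^p+\phi_k^q$, according to the two components. In each plane $v_k$ is orthogonal to $z_k$, so
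$$\phi_k^p=\langle v_k^p,p_k\rangle=\omega^2(r_k-r_*)r_k^2+\omega\langle iw_k^p,p_k\rangle=\delta\big(\xi_k+e_k+o(1)\big),$$
$$\phi_k^q=\langle v_k^q,q_k\rangle=\nu^2|q_k|^2+\nu\langle iw_k^q,q_k\rangle=\delta\big(\theta_k+o(1)\big).$$
Here $e_k=\omega\langle iw_k^p,p_k\rangle/\delta$, and $|e_k|\le\frac18+o(1)$ by (24). Hence
$$\tfrac38-o(1)\le\phi_k/\delta\le\tfrac{25}8+o(1).$$
We have $\|v_k\|\le1$ and $\|d_k\|=f(r_*)+o(1)\le1$. Since $\tau=\delta/4$, the test (23) holds and $\alpha_k=1$. Both $\lambda_k$ and $\Delta_k$ have exact order $\delta$, and
$$\Delta_k\le\frac{4\delta}{\omega\zeta}\le\frac{8\delta}{\omega}.\tag{25}$$
Also $\|g_k\|\ge f(r_k)>\kappa$ and $\|v_k\|>\omega/2$. Both exceed the tolerance $\kappa\omega$, so the algorithm does not stop.

*The radius of the circle.* Using $\lambda_k\|v_k\|^2=\phi_k^p+\phi_k^q$, we obtain
$$\begin{aligned}r_{k+1}^2-r_k^2&=-2\lambda_k\phi_k^p+\lambda_k^2|v_k^p|^2=\lambda_k\big(\phi_k^q-\phi_k^p-\lambda_k|v_k^q|^2\big)\\&=\lambda_k\delta\big(\theta_k-\xi_k-e_k+o(1)\big).\end{aligned}$$
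Thus $r_{k+1}-r_k=O(\delta^2)$ and $\xi_{k+1}-\xi_k=O(\delta)$. The last bracket is positive if $\xi_k\le\frac14$ and negative if $\xi_k\ge\frac32$. Hence $0\le\xi_{k+1}\le2$.

*The new direction.* We have
$$|F(p_{k+1})-F(p_k)|\le|\Phi(r_k)|\,\Delta_k+O(|r_{k+1}-r_k|),\qquad |\Phi(r_k)|\le\frac{3\kappa}{2r_*}+o(1).$$
Also $|y_k^q|\le\nu\Delta_k$. Therefore $\|y_k\|\le2\kappa\Delta_k/r_*$. Both $w_k$ and $y_k$ are $O(\delta)$, while $\|g_k\|>\kappa$, so (22) applies. With (25), it gives
$$\|w_{k+1}\|\le\frac{16K\kappa\,\delta}{\omega r_*}=\frac{\delta}{8\omega r_*}.$$

*The slow component.* Finally,
$$|q_{k+1}|^2-|q_k|^2=-2\lambda_k\phi_k^q+\lambda_k^2|v_k^q|^2=-2\lambda_k\delta\big(\theta_k+o(1)\big).$$
Dividing by $|q_0|^2=4R^2/\delta^2$ gives $0\le\theta_k-\theta_{k+1}\le C\delta^4$. So $\frac12\le\theta_{k+1}\le1$ as long as $k+1\le c\delta^{-4}$.

This completes the induction. Since $\delta=4\epsilon/(\kappa\omega)$, the theorem follows. □

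Theorems 2.5 and 3.2-3.4 together give the complete result.

**Theorem 3.5.** *Fix $L,R,\gamma,\sigma,s>0$ and $\rho\in(0,1)$. As $\epsilon\to0$, the largest value of $N$ for Algorithm 2.1, over all dimensions and all pairs $(g,x_0)$ satisfying Assumption A, has the order shown in Table 3.1. Every entry is attained in each dimension $n\ge4$. The number of evaluations of $g$ has the same orders.*

TABLE 3.1. Worst-case number of iterations

| | $sL\le1$ | $sL>1$ |
|---|---|---|
| Affine monotone maps | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-3})$ |
| All monotone maps | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-4})$ |

**Proof.** Only the last two statements remain. Appending zero components to $g$ and $x_0$ does not change a run. By Lemma 2.2, each iteration uses a bounded number of evaluations. □

During the long runs on Problems 2 and 3, the map is evaluated only at the points $x_k$ and $z_k$, and all these residuals exceed $\epsilon$. So returning the best point evaluated would not improve the orders.

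## 4 Conclusion

We have found the exact worst-case order of the modified Liu-Storey projection algorithm on Lipschitz monotone equations. It is $\epsilon^{-2}$ for $sL\le1$. For every $sL>1$ it is $\epsilon^{-3}$ on affine maps and $\epsilon^{-4}$ in general, whatever the fixed values of $\gamma$, $\sigma$ and $\rho$.

The loss comes from the factor $\|g(z_k)\|$ in (3). Under the test (2), one has $\Delta_k\ge\sigma\|x_k-z_k\|^2/\|v_k\|\ge c\|g_k\|$, and (12) gives the known bound $O(\epsilon^{-2})$ for every $s$. This is a reason to prefer (2), or the truncated test of [8] with a positive lower cutoff, when $L$ is unknown.

The hard problems depend on $\epsilon$, as is usual for complexity lower bounds. We have not determined the asymptotic rate on a single fixed map, or the exact orders for $sL>1$ in dimensions below four.
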